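# Efficient Calibration Weighting under Minimal Smoothness with Covariate-Dependent Balancing Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** Chan, Yam and Zhang showed that calibration weights on $r$ covariates estimate the average treatment effect efficiently if the propensity score has more than $13r$ derivatives and the outcome regressions have more than $3r/2$. We show that, with suitably chosen balancing functions, the same estimator is efficient whenever the two Hölder exponents are positive and sum to more than $r/2$. Below this threshold no estimator is uniformly root-$N$ consistent. We assume unconfoundedness, strict overlap, finite second moments, and a covariate density on a cube that is bounded above and away from zero. The result covers every infinitely differentiable distance whose weights can reach the inverse propensity scores, including exponential tilting, empirical likelihood and generalized regression. The balancing functions are piecewise polynomials together with a relatively small number of further functions. These are computed from the observed covariates, the distance, and known bounds on smoothness and overlap, and they use neither treatments nor outcomes. With probability tending to one, the weights are positive and give exact three-way balance. The usual sandwich variance estimator remains consistent.

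*Keywords*: Calibration; Covariate balance; Leverage; Minimal smoothness; Semiparametric efficiency; Treatment effects.

## 1. Introduction

When treatment is not randomized, comparisons of treated and control units must be adjusted for covariates. Weighting is an attractive way to do this, because the weights can be fixed before any outcome is seen. Calibration weights (Deville and Särndal, 1992; Hainmueller, 2012) are the weights closest to uniform that reproduce chosen covariate moments. Chan, Yam and Zhang (2016) proved that calibrating both treatment groups to the combined sample, on a growing number of moments, attains the efficiency bound of Robins et al. (1994) and Hahn (1998).

Their theorem requires a great deal of smoothness. Let $r$ be the number of covariates, $s$ the smoothness of the propensity score, and $t$ that of the outcome regressions. They assume $s>13r$ and $t>3r/2$, whereas the lower bound of Robins et al. (2009) excludes uniform root-$N$ estimation only when $s+t<r/2$. Later work on balancing weights, reviewed in Section 2.3, has narrowed this gap. The whole region $s+t>r/2$ is reached by higher-order influence function estimators (Robins et al., 2008; Liu et al., 2017). Those estimators split the sample and add U-statistics of growing order to an initial estimate. Liu et al. remark that no simpler estimator was known to reach this region.

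We show that calibration itself reaches it. We keep the optimization problem and the weighted difference of means, and change only the functions to be balanced. Suppose that unconfoundedness and strict overlap hold, that the outcomes have second moments, and that the covariate density is bounded above and below on a cube. For each smooth distance of the class in Assumption 7, and all $s,t>0$ with $s+t>r/2$, we construct balancing functions for which the estimator is efficient. Unlike a classical sieve, these functions depend on the observed covariates. They also depend on the distance and on lower bounds for the smoothness and overlap.

The difficulty is that low smoothness calls for nearly $N$ balancing functions. Each unit then has an appreciable influence on its own weight. The resulting bias is familiar from the theory of many moments and many covariates (Newey and Smith, 2004; Newey and Robins, 2018; Cattaneo et al., 2019). Given the covariates, this bias is described by a vector with one entry per unit. If that vector is among the functions being balanced, calibration removes its leading effect. The vector depends on the unknown propensity score, but locally it varies within a space of small dimension, so we can balance all of that space. The new constraints create a smaller bias, which we treat in the same way on larger cubes. Finitely many rounds suffice.

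Two older ideas lie behind this construction. One is to prevent bias by modifying an estimating equation (Firth, 1993). The other is to add a covariate whose normal equation cancels a bias term (Bang and Robins, 2005). The principal component truncation and the interpolation inequality that we use are also standard. Our contribution is a recursion that removes the bias to the required order through balancing functions alone, without looking at the treatments.

Section 2 gives the construction and the main theorem. Section 3 treats variance estimation, Section 4 treats several treatment groups, and Section 5 discusses limitations. The appendices contain all proofs.

## 2. Point Estimation

### 2.1. Notation and framework

Let $(T_i,X_i,Y_i(0),Y_i(1))$, $i=1,\dots,N$, be independent and identically distributed, with $T_i\in\{0,1\}$ and $X_i\in[0,1]^r$. We observe $T_i$, $X_i$ and $Y_i=Y_i(T_i)$, and wish to estimate $\tau=E\{Y(1)-Y(0)\}$. For $k=0,1$ write
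$$\pi(x)=P(T=1\mid X=x),\qquad m_k(x)=E\{Y(k)\mid X=x\},\qquad \sigma_k^2(x)=\operatorname{var}\{Y(k)\mid X=x\}.$$
The efficient influence function is
$$\varphi=m_1(X)-m_0(X)-\tau+\frac{T\{Y-m_1(X)\}}{\pi(X)}-\frac{(1-T)\{Y-m_0(X)\}}{1-\pi(X)},$$
and the efficiency bound is $V_{semi}=E\varphi^2$.

For $a>0$, the Hölder class $C^a$ consists of functions on $[0,1]^r$ whose derivatives of order up to $\lceil a\rceil-1$ are bounded, and whose derivatives of that order are Hölder continuous with exponent $a-\lceil a\rceil+1$. On a cube of side $h$, such a function is within $O(h^a)$ of its Taylor polynomial at the centre.

### 2.2. The class of calibration estimators

We identify a balancing function with its vector of values at $X_1,\dots,X_N$. A set of $K$ linearly independent balancing functions then spans a $K$-dimensional subspace $\mathcal U\subset\mathbb R^N$.

Let $\rho$ be strictly concave on an open interval $\mathcal V$. In the dual formulation of Chan et al. (2016), $\hat v_1$ maximizes
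$$\sum_{i=1}^N\{T_i\rho(v_i)-v_i\} \tag{1}$$
over those $v\in\mathcal U$ with $v_i\in\mathcal V$ for all treated $i$. The vector $\hat v_0$ is defined with $1-T_i$ in place of $T_i$. The weights are $w_{1i}=\rho'(\hat v_{1i})$ for treated units and $w_{0i}=\rho'(\hat v_{0i})$ for controls. The first-order conditions give the three-way balance
$$\sum_iT_iw_{1i}u_i=\sum_i(1-T_i)w_{0i}u_i=\sum_iu_i\qquad(u\in\mathcal U). \tag{2}$$
The estimator is
$$\hat\tau=\frac1N\sum_{i=1}^N\{T_iw_{1i}-(1-T_i)w_{0i}\}Y_i .$$
We set $\hat\tau=0$ if either maximizer fails to exist.

The choices $\rho(v)=-e^{-v}$, $\log(1+v)$, $-(1-v)^2/2$ and $v-e^{-v}$ give exponential tilting, empirical likelihood, generalized regression and inverse logistic weights, respectively.

### 2.3. Related estimators

Table 1 lists the smoothness required by the closest results. Each has further regularity conditions. The entries for Han and Ding and for Newey and Robins are our translations of their rate conditions for local polynomial or spline bases. With piecewise constant bases, Newey and Robins also reach $s+t>r/2$ when $s,t\le1$.

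**Table 1.** Smoothness required for efficiency.

| Estimator | Requirement |
|---|---|
| Calibration (Chan et al., 2016) | $s>13r$, $t>3r/2$ |
| Minimal dispersion weights (Wang and Zubizarreta, 2020) | $s>r$, $t>r/2$ |
| Balancing propensity score (Fan et al., 2023) | common smoothness above $3r/4$ |
| Least squares imputation (Han and Ding, 2026) | $s+t>r$ |
| Kernel balancing (Hirshberg et al., 2019) | at least $t>r/2$ |
| Cross-fit plug-in (Newey and Robins, 2018) | $s+2t>r$ |
| Doubly cross-fit doubly robust (Newey and Robins, 2018) | $3s+4t>2r$ |
| Higher-order influence functions (Liu et al., 2017) | $s+t>r/2$ |
| Calibration on the functions of Section 2.4 | $s+t>r/2$ |

For quadratic $\rho$, the estimator $\hat\tau$ coincides with least squares imputation on $\mathcal U$ (Imbens et al., 2006; Han and Ding, 2026). Our theorem therefore also applies to ordinary regression imputation on these functions, without cross-fitting.

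### 2.4. Construction of the balancing functions

Fix $\eta_0\in(0,1/2)$ and integers $q\ge0$ and $0\le J<A$. Put
$$L=\lfloor N^{1/\{r(A+1)\}}\rfloor,\qquad n=L^r,\qquad h_j=L^{j-A}\quad(0\le j\le J).$$
Thus $N\asymp n^{A+1}$. Partition $[0,1]^r$ into $n^{A-j}$ *level-$j$ cubes* of side $h_j$. Each level-$(j+1)$ cube is a union of $n$ level-$j$ cubes.

Let $\mathcal U_0$ be spanned by the functions that are polynomials of degree at most $q$ on each level-0 cube. There are $d=\binom{q+r}{r}$ monomials per cube. We build $\mathcal U_0\subset\dots\subset\mathcal U_J$ by means of an artificial experiment in which the covariates are held fixed.

For $p\in[\eta_0,1-\eta_0]^N$, let $D_1,\dots,D_N$ be independent Bernoulli variables with means $p_i$, and write $E_p$ for expectation over them. Set
$$g=\rho',\qquad v_i^*=g^{-1}(1/p_i),\qquad \Omega=\operatorname{diag}\{-p_ig'(v_i^*)\}.$$
For $\xi\in\mathbb R^N$ define $y(\xi)\in\mathbb R^N$ by
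$$y(\xi)_i=D_i\sum_{k=0}^{A}\frac{g^{(k)}(v_i^*)}{k!}\,\xi_i^k-1. \tag{3}$$
This is a Taylor approximation to the imbalance $D_ig(v_i^*+\xi_i)-1$.

Start from $\xi_0=0$, and suppose that $\mathcal U_j$ and $\xi_j$ have been defined. Let $P_j$ be the orthogonal projection onto $\mathcal U_j$. Let $S_j=U(U^\top\Omega U)^{-1}U^\top$, where the columns of $U$ form a basis of $\mathcal U_j$. Put
$$y_j=y(\xi_j),\qquad c_j=\Omega^{-1}E_py_j,\qquad \xi_{j+1}=\xi_j+S_j(y_j-E_py_j)+c_j. \tag{4}$$
The middle term of the update lies in $\mathcal U_j$ and improves the balance. The last term is deterministic and reduces the bias. Write
$$\bar c_j=c_0+\dots+c_j,\qquad R_j=(I-P_j)\bar c_j .$$
These are deterministic functions of $p$. The vector $R_j$ is the part of the bias correction that $\mathcal U_j$ cannot represent.

Let $\Theta$ be the set of polynomials of degree at most $q$ that map $[0,1]^r$ into $[\eta_0,1-\eta_0]$. It is a compact convex subset of $\mathbb R^d$ with nonempty interior. Let $\mu$ be the uniform distribution on it. For a cube $B$ and $\theta\in\Theta$, let $p^\theta$ be the vector of values of $\theta$ at the units of $B$, after rescaling $B$ to $[0,1]^r$.

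If $j<J$, form for each level-$(j+1)$ cube $B$ the matrix
$$\Gamma_B=\int_\Theta R_j(p^\theta)_B\,R_j(p^\theta)_B^\top\,d\mu(\theta), \tag{5}$$
where the subscript $B$ selects the units in $B$. Let $\mathcal W_B$ be spanned by the eigenvectors of $\Gamma_B$ with eigenvalue greater than one, extended by zero outside $B$. Define
$$\mathcal U_{j+1}=\mathcal U_j\oplus\bigoplus_B\mathcal W_B .$$
The sum is orthogonal, because $R_j\perp\mathcal U_j$.

By induction, the construction is *local*. The space $\mathcal U_j$ is a direct sum of spaces supported on single level-$j$ cubes. On such a cube, $\xi_{j+1}$, $y(\xi_{j+1})$, $c_j$ and $R_j$ depend only on the coordinates of $p$ and $D$ in that cube. In particular, (5) is well defined.

We calibrate on $\mathcal U=\mathcal U_J$. This space does not depend on $p$, $D$, the treatments or the outcomes.

As an illustration, take quadratic $\rho$ and constant $p$. Then $c_0=0$, and the $i$th coordinate of $E_py_1$ is exactly $-(1/p-1)(P_0)_{ii}$. So the first function that the construction seeks to balance is the leverage.

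### 2.5. Large sample properties

Fix constants $M<\infty$ and $\eta\in(0,1/2)$.

**Assumption 1.** Conditionally on $X$, the treatment $T$ is independent of $(Y(0),Y(1))$.

**Assumption 2.** $E\{Y(0)^2\}\le M$ and $E\{Y(1)^2\}\le M$.

**Assumption 3.** $X$ has a density on $[0,1]^r$ with values in $[1/M,M]$.

**Assumption 4.** $\eta\le\pi(x)\le1-\eta$ for all $x$.

**Assumption 5.** $\pi\in C^s$ and $m_0,m_1\in C^t$, with norms at most $M$, where $s,t>0$ and $s+t>r/2$.

**Assumption 6.** $\eta_0<\eta$, $q\ge\max(s,t)$, and
$$1\le J+1\le A\min(2s/r,1),\qquad A-J<2tA/r .$$

**Assumption 7.** $\rho$ is infinitely differentiable on $\mathcal V$, $\rho''<0$, and $\rho'(\mathcal V)$ contains $[1/(1-\eta_0),\,1/\eta_0]$.

Assumptions 1, 2 and 4 are those of Chan et al. (2016). Assumption 3 adds bounds on the density, as in Hirano et al. (2003) and Liu et al. (2017), but the density need not be continuous.

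Assumption 6 concerns only the tuning constants, and it can always be met under Assumption 5. Indeed $\min(2s/r,1)+2t/r>1$, so both displayed inequalities hold for $J=\lfloor A\min(2s/r,1)\rfloor-1$ once $A$ is large. All four distances in Section 2.2 satisfy Assumption 7.

**Theorem 1.** *Under Assumptions 1–7, let $\hat\tau$ be the calibration estimator based on $\mathcal U_J$.*

*(a) With probability tending to one, both calibration problems have unique solutions, the balance (2) holds, and all weights are positive. Moreover $K/(dn^A)\to1$ in probability, so that $K$ is of order $N^{A/(A+1)}$, and*
$$\max_{i:T_i=1}\Big|w_{1i}-\frac1{\pi(X_i)}\Big|+\max_{i:T_i=0}\Big|w_{0i}-\frac1{1-\pi(X_i)}\Big|=o_p(1).$$

*(b) We have*
$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i=1}^N\varphi_i+o_p(1).$$
*Consequently $\sqrt N(\hat\tau-\tau)\to\mathcal N(0,V_{semi})$ in distribution.*

*Part (a) and the expansion in part (b) hold uniformly over distributions satisfying Assumptions 1–5 with given $M,\eta,s,t$.*

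The condition $s+t>r/2$ cannot be weakened, except possibly to include equality. For a mean with outcomes missing at random, which is the case $Y(0)=0$ of our problem, Robins et al. (2009, Theorem 3.1) showed that no estimator is root-$N$ consistent uniformly over Hölder balls when $s+t<r/2$.

## 3. A nonparametric variance estimator

Let $\hat m_1\in\mathcal U$ be the weighted least squares fit to the treated outcomes, with weights $-\rho''(\hat v_{1i})$. Define $\hat m_0$ likewise for the controls. The sandwich estimator of Chan et al. (2016) can be written as $\hat V=N^{-1}\sum_i\hat\varphi_i^2$, where
$$\hat\varphi_i=\hat m_{1i}-\hat m_{0i}-\hat\tau+T_iw_{1i}(Y_i-\hat m_{1i})-(1-T_i)w_{0i}(Y_i-\hat m_{0i}).$$

**Theorem 2.** *Under Assumptions 1–7, $\hat V\to V_{semi}$ in probability.*

The fourth moments assumed by Chan et al. are therefore not needed here. If $V_{semi}>0$, Wald intervals based on $\hat V$ have asymptotically correct coverage.

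## 4. Multiple treatment groups

Because $\mathcal U_J$ is built without the treatments, one set of balancing functions serves every group. Suppose that $T$ takes finitely many values $k$. Write $\pi_k(x)=P(T=k\mid X=x)$ and $\mu_k=EY(k)$. Let $\hat\mu_k$ be the weighted mean obtained by calibrating group $k$ to the full sample on $\mathcal U_J$.

**Corollary 3.** *If Assumptions 1–7 hold for every $\pi_k$, $m_k$ and $Y(k)$, then for each $k$*
$$\hat\mu_k=\frac1N\sum_{i=1}^N\Big[m_k(X_i)+\frac{1(T_i=k)\{Y_i-m_k(X_i)\}}{\pi_k(X_i)}\Big]+o_p(N^{-1/2}).$$
*Hence all contrasts of the $\mu_k$ are estimated efficiently.*

## 5. Discussion

Under our assumptions, exact balance and positive weights cost nothing in smoothness, apart possibly from the boundary $s+t=r/2$, which we do not cover. What matters is the choice of functions to balance.

The result has several limitations. It concerns the covariate-dependent space $\mathcal U_J$, and it makes no claim for power series or other fixed sieves. The tuning constants require lower bounds on $s$, $t$ and $\eta$, so the procedure is not adaptive. Near the threshold, $A$ is large and $n$ grows slowly. The recursion then involves expectations of polynomials of high, though fixed, degree. The theorem should therefore be read as a statement about what calibration can achieve in large samples. We have not studied its numerical performance.

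## A. Notation and preliminary lemmas

Assumptions 1–7 hold throughout. Replacing $s$ by $\min(s,r/2)$ and enlarging $M$ preserves them, so we take $s\le r/2$. Constants $C,c>0$ depend only on the constants in the assumptions and on $\rho$. The diagonal entries of $\Omega$ lie in $[c,C]$.

Assumption 6 gives, for $0\le j\le J$,
$$h_j^s\,n^{(J-j+1)/2}=n^{\{(J+1)/2-sA/r\}+j(s/r-1/2)}\le1. \tag{6}$$

Call the covariate design *good* if every level-0 cube satisfies two conditions. It contains at most $Cn$ units, and the Gram matrix of the $d$ monomials in its rescaled coordinates, summed over those units, has smallest eigenvalue at least $cn$. We have $Nh_0^r\asymp n$, and $n$ grows as a power of $N$. By Assumption 3, Bernstein's inequality for each Gram entry, and a union bound, the design is good with probability tending to one. **We condition on a good design from now on.**

For $x\in\mathbb R^N$, write $|x|$ for the Euclidean norm, $|x|_B$ for the Euclidean norm of $x_B$, and $|x|_\infty$ for the maximum norm. If $x\in\mathcal U_j$ and unit $i$ lies in the level-$j$ cube $B$, then
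$$|x_i|\le(P_j)_{ii}^{1/2}\,|x|_B . \tag{7}$$

For a nonnegative quantity $Z$, random or not, write $Z\preceq a$ if for all $k\ge1$ and $\delta>0$
$$(E_pZ^k)^{1/k}\le C_{k,\delta}N^\delta a .$$
The constant must not depend on $N$, on the good design, on $p$, or on any cube, unit or vector indexing $Z$. Such bounds can be added and multiplied, and they pass to expectations and to maxima over at most $N$ indices. If $|x|_B\preceq a$ for each of $m$ cubes, then the norm on their union is $\preceq a\sqrt m$.

We use the Marcinkiewicz–Zygmund inequality in the following form. For independent centred Euclidean vectors $Z_i$ and $k\ge2$,
$$\Big(E\Big|\sum_iZ_i\Big|^k\Big)^{1/k}\le C_k\Big\{\sum_i(E|Z_i|^k)^{2/k}\Big\}^{1/2}, \tag{8}$$
where $C_k$ does not depend on the dimension.

**Lemma 1.** *Let $P$ be a deterministic orthogonal projection with $\max_iP_{ii}\preceq n^{-1}$. Let $\Lambda=\operatorname{diag}\{(D_i-p_i)a_i\}$, with deterministic $|a_i|\le C$. Then $\|P\Lambda P\|\preceq n^{-1/2}$, and $|P\Lambda x|\preceq n^{-1/2}|x|$ for deterministic $x$.*

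*Proof.* Let $f_i$ be the $i$th column of $P$, so that $|f_i|^2=P_{ii}$ and $\sum_if_if_i^\top=P$. The second bound is (8) applied to $\sum_i\Lambda_{ii}x_if_i$.

For the first bound we use Tropp (2012, Theorem 1.3). If $Z_i$ are independent centred symmetric $N\times N$ matrices with $Z_i^2\le A_i^2$ for deterministic $A_i$, then
$$P\Big(\Big\|\sum_iZ_i\Big\|\ge z\Big)\le2N\exp\{-z^2/(8\sigma^2)\},\qquad \sigma^2=\Big\|\sum_iA_i^2\Big\|.$$
Take $Z_i=\Lambda_{ii}f_if_i^\top$. Then $\sigma^2\le C\max_iP_{ii}$, and integrating the tail gives the claim. ∎

Call a function of $p$ *tame* if there is a constant $C_0$ such that, for every $k\ge0$, its $k$th derivative along directions of maximum norm at most one is bounded by $C_kN^{C_0}$. The exponent $C_0$ must not depend on $k$.

**Lemma 2.** *The coordinates of $c_j$ and $R_j$ are tame, with common constants.*

*Proof.* Tameness is preserved by products of boundedly many factors and by sums of $N^{O(1)}$ terms. Any fixed smooth function of a single $p_i$ is tame.

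The entries of $S_j$ are tame. Indeed $\|S_j\|\le C$ and $\partial S_j=-S_j(\partial\Omega)S_j$. So each higher derivative is a finite sum of products of $S_j$ and derivatives of $\Omega$, all bounded in operator norm.

By induction in (3) and (4), each coordinate of $\xi_j$ and $y_j$ is a polynomial in $D$ of bounded degree with tame coefficients. For the induction, note that such a polynomial has $N^{O(1)}$ monomials, and that the expectation of each monomial is a product of boundedly many $p_i$. Its expectation is therefore tame. This proves the claim for $c_j$. The claim for $R_j$ follows because $P_j$ does not depend on $p$. ∎

The next lemma combines a standard width bound with an interpolation inequality of Landau–Kolmogorov type.

**Lemma 3.** *Let $\Theta$ be a fixed compact convex subset of $\mathbb R^d$ with nonempty interior, and let $\mu$ be uniform on it. Let $F:\Theta\to\mathbb R^m$, with $m\le N$, have $k$th derivatives bounded by $C_kN^{C_0}$ for every $k$.*

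*(i) Some subspace of dimension $\preceq1$ is within distance one of every $F(\theta)$.*

*(ii) If $(\int|F|^2d\mu)^{1/2}\preceq a$ with $a\ge N^{-1}$, then both $\sup|F|$ and the Lipschitz constant of $F$ are $\preceq a$.*

*Proof.* Fix $\delta>0$, put $\lambda=N^{-\delta}$, and choose $k$ with $\delta(k+1)\ge C_0+2$. Within distance $O(\lambda)$ of any $\theta_0\in\Theta$, the function $F$ differs from its Taylor polynomial $Q$ of degree $k$ by $O(N^{-2})$.

For (i), cover $\Theta$ by $O(\lambda^{-d})$ balls of radius $\lambda$ centred in $\Theta$. The Taylor coefficients at the centres span a suitable space, for large $N$, of dimension at most $C_\delta N^{d\delta}$. Since $\delta$ is arbitrary, (i) follows.

For (ii), consider the set $\theta_0+\lambda(\Theta-\theta_0)\subset\Theta$, whose $\mu$-measure is $\lambda^d$. The root mean square of $Q$ on this set is at most $C_\delta\lambda^{-d/2}N^\delta a$. Rescale the set to $\Theta$, and apply to each coordinate the equivalence of norms on polynomials of degree at most $k$. This gives
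$$|Q(\theta_0)|+\lambda\|\nabla Q(\theta_0)\|\le C_\delta\lambda^{-d/2}N^\delta a .$$
The functions $F$ and $Q$ have the same value and gradient at $\theta_0$. Since $\theta_0$ and $\delta$ are arbitrary, (ii) follows. ∎

By Lemma 2, Lemma 3 applies to $c_j$ and $R_j$, and to their images under fixed projections, when $p=p^\theta$. It also applies when $p$ runs along a line segment.

## B. Analysis of the construction

We write $y_{J+1}=y(\xi_{J+1})$, consistently with (4).

**Lemma 4.** *For $0\le j\le J$ and every level-$j$ cube $B$, the following hold.*

*(a) $\max_i(P_j)_{ii}\preceq n^{-1}$. If $j\ge1$, then $\dim\mathcal W_B\preceq1$.*

*(b) $|\xi_j|_\infty+|c_j|_\infty\preceq n^{-1/2}$ and $|P_jy_j|_B+|E_py_j|_B+|c_j|_B\preceq1$.*

*(c) Uniformly in $\theta\in\Theta$, $|R_j(p^\theta)|_B\preceq1$, and each coordinate of $R_j(p^\theta)_B$ is $\preceq n^{-1/2}$ in absolute value.*

*(d) $|\xi_{j+1}|_\infty\preceq n^{-1/2}$ and $|P_jy_{j+1}|_B+|E_py_{j+1}|_B\preceq n^{-1/2}$. For every deterministic $x$,*
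$$|x^\top(y_{j+1}-E_py_{j+1})|\preceq|x| . \tag{9}$$

*Proof.* By (3), the $i$th coordinate of $y_j$ is $D_i/p_i-1+O(|\xi_j|_\infty+|\xi_j|_\infty^A)$, and $D_i/p_i-1$ has mean zero. Hence in (b) the bound on $|c_j|_\infty$ follows from that on $|\xi_j|_\infty$. Also $|c_j|_B\le C|E_py_j|_B$. We now argue by induction on $j$.

*Step 1: (a)–(c) at level 0.* Part (a) holds because the design is good. The coordinates of $y_0$ are independent, bounded and centred, so (8) gives (9) for $y_0$. Apply this to an orthonormal basis of the $d$-dimensional space of polynomials on $B$. We obtain $|P_0y_0|_B\preceq1$. The remaining claims hold because $\xi_0=E_py_0=c_0=R_0=0$.

*Step 2: (d) at level $j$.* Put $\zeta=S_j(y_j-E_py_j)\in\mathcal U_j$ and $\Delta=\zeta+c_j$. By (b) and locality,
$$|\zeta|_B\le C|P_j(y_j-E_py_j)|_B\preceq1 .$$
By (7), (a) and (b), it follows that
$$|\Delta|_B\preceq1,\qquad|\Delta|_\infty\preceq n^{-1/2}. \tag{10}$$
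This bounds $|\xi_{j+1}|_\infty$.

Let $\Lambda=\operatorname{diag}\{(D_i-p_i)g'(v_i^*)\}$. Expanding the polynomial (3) gives $y_{j+1}=y_j-\Omega\Delta+\Lambda\Delta+z$, where
$$|z_i|\le C(|\xi_j|_\infty+|\Delta|_\infty)(1+|\xi_j|_\infty+|\Delta|_\infty)^A|\Delta_i| .$$
Hence $|z|_B\preceq n^{-1/2}$. Substituting the definition of $\Delta$, we find
$$y_{j+1}=(I-\Omega S_j)(y_j-E_py_j)+\Lambda\zeta+\Lambda c_j+z. \tag{11}$$
The first term on the right has mean zero and is orthogonal to $\mathcal U_j$.

By Lemma 1 and locality,
$$|P_j\Lambda\zeta|_B\le\|P_j\Lambda P_j\|\,|\zeta|_B\preceq n^{-1/2},\qquad |P_j\Lambda c_j|_B\preceq n^{-1/2}.$$
So (11) gives $|P_jy_{j+1}|_B\preceq n^{-1/2}$.

Next, $E_p\Lambda c_j=0$. For a deterministic unit vector $x$ supported on $B$, Lemma 1 gives
$$|x^\top E_p\Lambda\zeta|=|E_p(P_j\Lambda x)^\top\zeta|\le(E_p|P_j\Lambda x|^2)^{1/2}(E_p|\zeta|_B^2)^{1/2}\preceq n^{-1/2}.$$
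Taking the supremum over $x$ and using (11), we obtain $|E_py_{j+1}|_B\preceq n^{-1/2}$.

Finally, by locality, the vectors $(y_{j+1}-y_j)_B$ are independent across level-$j$ cubes. Their norms are $\preceq1$ by (10). Thus (8) shows that the centred version of $x^\top(y_{j+1}-y_j)$ is $\preceq|x|$ in absolute value. Adding the bound (9) for $y_j$ gives (9) for $y_{j+1}$.

*Step 3: (a)–(c) at level $j+1\le J$.* Let $B$ be a level-$(j+1)$ cube. Put $F(\theta)=R_j(p^\theta)_B$, and let $Q$ be the orthogonal projection onto $\mathcal W_B$.

The restriction of $\theta\in\Theta$ to a subcube, written in the coordinates of that subcube, again belongs to $\Theta$. So (c) at level $j$ gives $(\Gamma_B)_{ii}\preceq n^{-1}$. The retained eigenvalues exceed one, so $Q\le\Gamma_B$ as symmetric matrices. Therefore $Q_{ii}\preceq n^{-1}$. Since $P_{j+1}=P_j+Q$ on $B$, the leverage bound in (a) follows.

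Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma_B$. By Lemma 3(i), a subspace of dimension $m\preceq1$ is within distance one of every $F(\theta)$. Among subspaces of dimension $m$, the leading eigenspace minimizes the mean squared distance to $F$. Hence $\sum_{k>m}\lambda_k\le1$, and
$$\dim\mathcal W_B+\int|(I-Q)F|^2d\mu=\sum_k\min(\lambda_k,1)\le m+1\preceq1. \tag{12}$$
This completes (a).

The cube $B$ has $n$ subcubes of level $j$. So (d) at level $j$ gives $|P_jy_{j+1}|_B+|E_py_{j+1}|_B\preceq1$. Applying (9) to an orthonormal basis of $\mathcal W_B$, and using (12), gives $|Q(y_{j+1}-E_py_{j+1})|\preceq1$. Hence $|P_{j+1}y_{j+1}|_B\preceq1$, and (b) follows.

For (c), write, on $B$,
$$R_{j+1}(p^\theta)=(I-Q)F(\theta)+(I-P_{j+1})c_{j+1}(p^\theta).$$
The second term satisfies both required bounds, by (a) and (b) at level $j+1$ and by (7).

For the first term, (12) bounds the mean squared norm. Since $Q$ commutes with $\Gamma_B$, we have $(I-Q)\Gamma_B(I-Q)\le\Gamma_B$. So the mean square of the $i$th coordinate is at most $(\Gamma_B)_{ii}\preceq n^{-1}$. Apply Lemma 3(ii) to the whole vector and to each coordinate. This makes both bounds uniform in $\theta$. ∎

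The space $\mathcal U_J$ was built from polynomial propensity scores only. We now show that it also represents the bias correction for the true score. Write $\boldsymbol\pi=(\pi(X_i))_{i\le N}$.

**Lemma 5.** *At $p=\boldsymbol\pi$, there is a deterministic vector $e$ such that $v^*+\bar c_J-e\in\mathcal U_J$, $|e|_\infty\preceq n^{-1/2}$, and $|e|_B\preceq1$ for every level-$J$ cube $B$.*

*Proof.* Let $\boldsymbol\pi^j$ contain the values of the Taylor polynomials of $\pi$ on the level-$j$ cubes. Then $|\boldsymbol\pi-\boldsymbol\pi^j|_\infty\le Ch_j^s$. Since $h_J\to0$ and $\eta_0<\eta$, these polynomials, after rescaling, lie in $\Theta$ for large $N$.

The function $g^{-1}(1/\pi)$ has bounded $C^s$ norm. So some $u^0\in\mathcal U_0$ satisfies $|v^*-u^0|_\infty\le Ch_0^s$.

Summation by parts gives
$$\bar c_J(\boldsymbol\pi)=\sum_{j=0}^J\{c_j(\boldsymbol\pi)-c_j(\boldsymbol\pi^j)\}+\sum_{j=0}^{J-1}\{\bar c_j(\boldsymbol\pi^j)-\bar c_j(\boldsymbol\pi^{j+1})\}+\bar c_J(\boldsymbol\pi^J).$$
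Also $\bar c_j(p)-R_j(p)\in\mathcal U_J$ for every $p$. We may therefore take
$$e=(v^*-u^0)+\sum_{j=0}^J\{c_j(\boldsymbol\pi)-c_j(\boldsymbol\pi^j)\}+\sum_{j=0}^{J-1}\{R_j(\boldsymbol\pi^j)-R_j(\boldsymbol\pi^{j+1})\}+R_J(\boldsymbol\pi^J).$$
By (6), $h_0^s\le n^{-1/2}$. With Lemma 4(b, c), this gives $|e|_\infty\preceq n^{-1/2}$. We bound the four parts of $e$ on a level-$J$ cube $B$.

The cube contains at most $Cn^{J+1}$ units. So the first part has norm at most $Cn^{(J+1)/2}h_0^s\le C$, by (6).

For the second part, suppose that $\boldsymbol\pi^j\ne\boldsymbol\pi$, and put $a=(\boldsymbol\pi^j-\boldsymbol\pi)/|\boldsymbol\pi^j-\boldsymbol\pi|_\infty$. Let $B'$ be a level-$j$ cube. By Lemma 4(b), the map $z\mapsto c_j(\boldsymbol\pi+za)_{B'}$ has norm $\preceq1$ on $[0,\eta-\eta_0]$. By Lemma 3(ii), its Lipschitz constant is $\preceq1$. Hence
$$|c_j(\boldsymbol\pi)-c_j(\boldsymbol\pi^j)|_{B'}\preceq h_j^s .$$
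There are $n^{J-j}$ such cubes in $B$. So the norm on $B$ is $\preceq h_j^sn^{(J-j)/2}\le1$, by (6).

For the third part, note that on $B'$ the vectors $\boldsymbol\pi^j$ and $\boldsymbol\pi^{j+1}$ come from elements of $\Theta$ at distance at most $Ch_{j+1}^s$. Lemmas 4(c) and 3(ii) give
$$|R_j(\boldsymbol\pi^j)-R_j(\boldsymbol\pi^{j+1})|_{B'}\preceq h_{j+1}^s .$$
So the norm on $B$ is $\preceq h_{j+1}^sn^{(J-j)/2}\le1$, by (6) at level $j+1$.

The last part has norm $\preceq1$ by Lemma 4(c). ∎

## C. Proofs of the theorems

### C.1. Proof of Theorem 1 and Corollary 3

We treat the treated group. Given the covariates, $T$ has the law of $D$ at $p=\boldsymbol\pi$, so we take $D=T$. Abbreviate $P=P_J$, $\xi=\xi_{J+1}$ and $y=y_{J+1}$. Products of vectors are taken coordinatewise.

Let $x_i$ be the difference at $X_i$ between $m_1$ and its Taylor polynomial on the level-0 cube containing $X_i$. Then $|x|_\infty\le Ch_0^t$, and $(m_1(X_i))_i-x\in\mathcal U_0$.

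By Assumption 6, we can fix $\delta>0$ so small that $\kappa=N^{(A+2)\delta}$ satisfies
$$\kappa N^\delta n^{-1/2}\to0,\qquad \kappa\,n^{(A-J)/2}h_0^t=\kappa\,n^{(A-J)/2-tA/r}\to0. \tag{13}$$
By Lemmas 1, 4 and 5, Markov's inequality and a union bound, the following hold with probability tending to one, simultaneously for all level-$J$ cubes $B$:
$$\begin{gathered}
|\xi|_\infty+|e|_\infty\le N^\delta n^{-1/2},\qquad \max_iP_{ii}\le N^\delta/n,\\
|e|_B+|Py|_B+|E_py|_B\le N^\delta,\\
\|P\operatorname{diag}(T-\boldsymbol\pi)P\|\le\eta/2,\qquad |x^\top(y-E_py)|\le N^\delta|x| .
\end{gathered} \tag{14}$$
We work on this event. It implies $P\operatorname{diag}(T)P\ge(\eta/2)P$.

*Existence of the weights.* By (4), $\xi-\bar c_J\in\mathcal U_J$. So Lemma 5 shows that
$$u=v^*+\xi-e\in\mathcal U_J .$$
Its coordinates are uniformly close to those of $v^*$, and they lie in a fixed compact subinterval of $\mathcal V$. Taylor's theorem and $N\asymp n^{A+1}$ give
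$$|Tg(u)-1-y|_B\le C|e|_B+C\sqrt N\,|\xi|_\infty^{A+1}\le CN^{(A+1)\delta}. \tag{15}$$

The objective (1) is a sum of separate objectives $G_B$, one for each level-$J$ cube. By (14) and (15), the gradient of $G_B$ at $u$, taken within $\mathcal U_J$, has norm at most $CN^{(A+1)\delta}$.

Let $z\in\mathcal U_J$ be supported on $B$, with $|z|\le\kappa$. By (7) and (13), $|z|_\infty\le\kappa N^{\delta/2}n^{-1/2}\to0$. So $\rho''\le-c$ at all coordinates along the segment from $u$ to $u+z$. Therefore
$$G_B(u+z)\le G_B(u)+CN^{(A+1)\delta}|z|-c|z|^2 .$$
For large $N$, the right-hand side is below $G_B(u)$ when $|z|=\kappa$. Hence $G_B$ has a local maximum inside this ball. By concavity it is the global maximum. It is unique, because $\rho''<0$ and $P\operatorname{diag}(T)P\ge(\eta/2)P$.

Thus $\hat v_1$ exists, it satisfies the balance equations, and $|\hat v_1-u|_B\le\kappa$ for every $B$. Put $\hat y=Tg(\hat v_1)-1$. From (7) and (13)–(15),
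$$|\hat v_1-v^*|_\infty\le C\kappa N^\delta n^{-1/2}\to0,\qquad |\hat y-y|_B\le C\kappa. \tag{16}$$
Since $g(v_i^*)=1/\pi(X_i)$, the first bound proves the claims about the treated weights in part (a).

Finally, $\dim\mathcal U_0=dn^A$ for a good design. By Lemma 4(a), the number of added functions is $\preceq n^{A-1}$. This gives the claim about $K$.

*The expansion.* Let $\epsilon_i=Y_i(1)-m_1(X_i)$. We have
$$\sum_iT_iw_{1i}Y_i=\sum_i\Big\{m_1(X_i)+\frac{T_i\epsilon_i}{\pi(X_i)}\Big\}+\sum_iT_i\Big\{w_{1i}-\frac1{\pi(X_i)}\Big\}\epsilon_i+\sum_i\hat y_im_1(X_i). \tag{17}$$
The weights depend only on the covariates and treatments. Given these, the second sum has mean zero by Assumption 1. By (16), its conditional variance is $o(1)\sum_i\sigma_1^2(X_i)$. Assumption 2 then shows that the sum is $o_p(\sqrt N)$.

By exact balance, the last sum in (17) equals
$$x^\top\hat y=x^\top(\hat y-y)+x^\top E_py+x^\top(y-E_py).$$
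There are $n^{A-J}$ cubes of level $J$, and $|x|_B\le Cn^{(J+1)/2}h_0^t$ on each. By (14) and (16), the first two terms are together at most
$$C\kappa\,n^{A-J}n^{(J+1)/2}h_0^t\le C\sqrt N\,\kappa\,n^{(A-J)/2}h_0^t$$
in absolute value. The third is at most $C\sqrt NN^\delta h_0^t$. Both bounds are $o(\sqrt N)$ by (13). Hence
$$\frac1N\sum_iT_iw_{1i}Y_i=\frac1N\sum_i\Big\{m_1(X_i)+\frac{T_i\epsilon_i}{\pi(X_i)}\Big\}+o_p(N^{-1/2}). \tag{18}$$

Lemma 4 holds for every $p$, and Lemma 5 uses only the range and smoothness of $\pi$. So the same argument, with the same space $\mathcal U_J$, applies to $1-T$, $1-\pi$ and $m_0$. Subtracting the two versions of (18) proves the expansion in part (b). The central limit theorem gives the limiting distribution. All the bounds used depend on the distribution only through the constants in the assumptions, which proves the uniformity.

For Corollary 3, apply the argument leading to (18) to each indicator $1(T=k)$. ∎

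### C.2. Proof of Theorem 2

Work on the event (14) and its analogue for the controls. Let $H$ be diagonal with entries $-T_i\rho''(\hat v_{1i})$. By (16), $\|H\|\le C$ and $PHP\ge cP$.

Write $\mathbf m_1=(m_1(X_i))_i$. Since $\mathbf m_1-x\in\mathcal U_J$, the normal equations give
$$PHP(\hat m_1-\mathbf m_1+x)=PH(x+\epsilon).$$
Therefore $|\hat m_1-\mathbf m_1|\le C|x|+C|PH\epsilon|$.

Here $|x|^2\le CNh_0^{2t}=o(N)$. Given the covariates and treatments, the mean of $|PH\epsilon|^2$ is at most $C\sum_iP_{ii}\sigma_1^2(X_i)$. This is $o_p(N)$, because $\max_iP_{ii}\to0$. Thus $|\hat m_1-\mathbf m_1|^2=o_p(N)$, and the same holds for the controls.

The treated part of $\hat\varphi_i-\varphi_i$ is
$$T_i\{w_{1i}-1/\pi(X_i)\}\epsilon_i+(1-T_iw_{1i})\{\hat m_{1i}-m_1(X_i)\}.$$
By Theorem 1(a) and the preceding bound, its empirical mean square is $o_p(1)$. The control part is handled in the same way, and $\hat\tau-\tau=o_p(1)$. Hence $N^{-1}\sum_i(\hat\varphi_i-\varphi_i)^2=o_p(1)$. The law of large numbers for $\varphi_i^2$ and the triangle inequality complete the proof. ∎
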